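\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Fb}{\overline{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stability and Starvation in Finite Population ALOHA with Nonidentical Traffic and a Common Backoff Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unslotted ALOHA with finitely many users can have zero throughput when the packet lengths are variable. For identical users, Jelenkovi\'c and Tan gave one sufficient condition for positive throughput and another for zero throughput. We study their model when the users share a backoff rate but each has its own arrival rate and its own packet distribution, with an asymptotically exponential tail. For any number of users, and for all decay rates outside finitely many critical hyperplanes, we determine exactly which users have zero throughput, and we prove that the throughput of every other user converges to a positive constant. The starving users form the smallest set that satisfies an explicit finite system of inequalities. Starvation may be partial, and one user can starve the whole system by making the others accumulate long packets. The stability theorem of Jelenkovi\'c and Tan is a special case.
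\end{abstract}

\section{Introduction}

In ALOHA \cite{Abr70}, users transmit without coordination and repeat a collided packet after a random backoff. A packet keeps its length when it is repeated, so a long packet may need exponentially many attempts. Restarts of this kind turn light-tailed job sizes into heavy-tailed completion times \cite{FSL05,JT07a,AFLRS08}, and in combination with processor sharing they can reduce the throughput to zero \cite{JS14}. In those models the failures are external. In ALOHA they are produced by the other users, at a rate that depends on which of them are backlogged.

Jelenkovi\'c and Tan \cite{JT07b,JT09} studied this interaction for $M$ identical users with arrival rate $\lambda$, backoff rate $\nu$, and packet lengths whose tail decays at exponential rate $\mu$. Their stability theorem \cite[Theorem III.1]{JT09} states that the throughput is positive if $\mu>(M-1)\nu$, and zero if $\lambda\ge\nu$ and $\mu<(M-1)\nu$. They left the complete characterization open, and conjectured that $M\mu>(M-1)\nu$ suffices for positive throughput when $\lambda$ is small. This is the closest earlier work. Stability has also been studied for slotted ALOHA with nonidentical buffered users, e.g., in \cite{Szp94,BMP08}, and for backoff protocols with an infinite population \cite{GL26}. There the packets have a fixed size, and instability is the growth of a backlog.

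In this paper user $i$ has its own arrival rate $\lambda_i$ and its own packet distribution, with exponential decay rate $\mu_i$; the backoff rate $\nu$ is common. Stability is then no longer a single alternative, since some users may starve while the others are served. Our main result, Theorem~\ref{thm:main}, identifies the set of starving users for every $(\mu_1,\dots,\mu_M)$ outside finitely many hyperplanes. Only logarithmic tail asymptotics are assumed.

Informally, the criterion arises as follows. Suppose that the users of a set $S$ hold packets of a large length $z$. While they wait, some other users may help each other to acquire equally long packets, even if none of them could do so alone. This enlarges $S$ to a set that we call its closure. Any further user joins only through a rare event, which may trigger another closure. Starvation occurs when, along some chain of such events, the duration of the final congestion outweighs its small probability.

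Comparing exponential costs along chains of rare transitions is a familiar idea from Freidlin--Wentzell theory \cite{FW12}. Here, however, packets of all lengths interact, and a closure can take an unbounded number of replacements. We control these replacements by counting the nearly simultaneous points of independent heavy-tailed renewal processes; see \cite{AB16} for the classical theory of such intersections. Positive throughput is proved by a first moment estimate over all length scales.

When the decay rates coincide, the criterion has a closed form for arbitrary arrival rates (Corollary~\ref{cor:common}). Specializing further to identical users recovers the theorem of \cite{JT09}, and shows that the conjecture above holds for $M=2$ and fails for every $M\ge3$.

The paper proceeds as follows. Section~\ref{s:model} describes the model and gives preliminary bounds. The stability theorem is proved in Section~\ref{s:stability} and evaluated in special cases in Section~\ref{s:examples}. Section~\ref{s:conclusion} concludes, and the two longest proofs are deferred to Section~\ref{s:proofs}.

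\section{Finite Population ALOHA with Nonidentical Users}\label{s:model}

\subsection{Model Description}

The users $\cM=\{1,\dots,M\}$, $M\ge2$, share a channel of unit capacity, and each holds at most one packet. An empty user $i$ generates a packet after an exponential time of rate $\lambda_i>0$ and transmits it at once. As in \cite{JT09}, an attempt made during another transmission stops both transmissions immediately. Both users are then \emph{backlogged}, and each repeats its packet after an exponential time of rate $\nu>0$. The packet lengths of user $i$ are i.i.d. copies of $L_i>0$, and all lengths and clocks are independent. With $\Fb_i(x)=\Pr[L_i>x]$, we assume
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}\frac{\log\Fb_i(x)}{x}=-\mu_i,\qquad 0<\mu_i<\infty .
\end{equation}
The \emph{throughput} of a user is the limit, as $t\to\infty$, of the number of its successful transmissions in $[0,t]$ divided by $t$.

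In the analysis we delete the periods in which the channel is busy; they are restored in the proof of Theorem~\ref{thm:main}. What remains is a Markov jump process $X(t)$, where $X_i$ is either the symbol ``empty'' or the length of the backlogged packet of user $i$. In formulas, ``empty'' counts as length $0$. We allow lengths in $[0,\infty]$ and call a user \emph{frozen} if its packet is infinite. Let $r_i=\lambda_i$ if $i$ is empty and $r_i=\nu$ otherwise. User $i$ starts a transmission at rate $r_i$. If its packet has length $\ell$, it succeeds with probability $\exp(-\ell\sum_{j\ne i}r_j)$, and otherwise it collides with a user $j\neq i$ chosen in proportion to $r_j$. Each such transmission is counted as one jump.

Write $\wedge$ and $\vee$ for minimum and maximum, and put
\begin{gather*}
m_i=\lambda_i\wedge\nu,\qquad d_i=\nu-m_i,\\
a(S)=(M-1)\nu-\sum_{j\notin S}d_j,\qquad S\subseteq\cM .
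\end{gather*}
Let $\rho=\rho(t)=\sum_jr_j-\nu$, $\rho_0=(M-1)\min_jm_j$ and $\Lambda=\sum_j(\lambda_j\vee\nu)$. The following facts are used repeatedly.
\begin{itemize}
\item A backlogged packet of length $x$ departs at rate $\nu e^{-\rho x}$. If all users of a set $S\ne\emptyset$ are backlogged, then $\rho_0\le a(S)\le\rho\le\Lambda$.
\item An empty user $i$ generates packets at a rate in $[\lambda_i,\Lambda]$. At most two packets are generated in one jump. We take them in their real order, so that each length is independent of everything before it.
\item A new packet of length $\ell$ becomes backlogged with probability at least $1-e^{-\rho_0\ell}$.
\end{itemize}

An \emph{interval} always means $(s,t]$ with stopping times $s\le t$. The letters $C,c,\delta$ denote positive constants that may change between occurrences. They never depend on the initial state or on the length levels $w,y,z$.

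\subsection{Closed Sets and Chains}

Say that $T\supseteq S$ is \emph{sustained} by $S$ if
\[
\mu_i<a(T\setminus\{i\})\quad\text{for all } i\in T\setminus S .
\]
With $\theta_i=\mu_i+d_i$, this inequality reads $\theta_i<a(T)$. Since $a$ is nondecreasing, a union of sets sustained by $S$ is sustained by $S$. The largest such set is the \emph{closure} $\cl(S)$. It is immediate that $\cl$ is monotone and idempotent. We call $S$ \emph{closed} if $\cl(S)=S$, and write $S\oplus i=\cl(S\cup\{i\})$. Throughout the paper we exclude ties by assuming that
\begin{equation}\label{eq:noties}
\mu_i\ne a(S\setminus\{i\})\quad\text{for all closed $S$ and } i\in S .
\end{equation}

A \emph{chain} from a set $Z$ is a sequence of users $i_1,\dots,i_k$, $k\ge1$, with
\[
S_0=Z,\qquad i_j\notin S_{j-1},\qquad S_j=S_{j-1}\oplus i_j .
\]
Its \emph{gain} is $\sum_{j=1}^k(a(S_j)-\mu_{i_j})$. Define
\begin{equation}\label{eq:g}
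g(Z)=\max_{\text{chains from }Z}\ \sum_{j=1}^k\bigl(a(S_j)-\mu_{i_j}\bigr),
\end{equation}
with $g(\cM)=-\infty$. Except in Section~\ref{s:examples}, the users are labeled so that $\theta_1\le\dots\le\theta_M$.

\begin{lemma}\label{lem:sets}
(i) If $A\ne\cM$ is closed, then $A\cup\{\min A^c\}$ is closed, and $\mu_j>a(A)$ for all $j\notin A$.

(ii) If $T$ is closed, $j\in T$ and $\theta_j\ge a(T)$, then $T\setminus\{j\}$ is closed.

(iii) Every $Z$ with $g(Z)\le0$ is closed, and among these sets there is a smallest one, $Z_*$. If $Y\subseteq Z_*$, then every shortest chain from $Y$ with positive gain has $S_k\subseteq Z_*$.
\end{lemma}

\begin{proof}
(i) Let $i=\min A^c$. If $A\cup\{i\}$ sustained a strictly larger set $T$, then $\theta_i\le\theta_j<a(T)$ for some $j$, so $A$ would sustain $T$. Hence $A\cup\{i\}$ is closed, and by iteration so is each $A_j=A\cup\{1,\dots,j\}$. For $j\notin A$, the closed set $A_j\setminus\{j\}$ does not sustain $A_j$. With (\ref{eq:noties}) this gives $\mu_j>a(A_j\setminus\{j\})\ge a(A)$.

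(ii) If $T\setminus\{j\}$ sustains $T'$, then $T$ sustains $T\cup T'$, so $T'\subseteq T$. Then $\theta_j\ge a(T')$, so $j\notin T'$.

(iii) Any $j\in\cl(Z)\setminus Z$ forms a chain from $Z$ with gain $a(\cl(Z))-\mu_j>0$. This proves the first assertion.

Next, a chain can be \emph{projected} onto a closed set $Z\supseteq S_0$: replace $S_j$ by $S_j'=\cl(Z\cup S_j)$ and delete the steps with $i_j\in S'_{j-1}$. The result is a chain from $Z$, possibly empty. Let $Y\subseteq Z$ with $g(Z)\le0$, and take a shortest chain from $Y$ with positive gain. Suppose that it contains a user outside $Z$, and let $i_l$ be the first one. By minimality, the steps $l,\dots,k$ have a positive total gain, which equals
\[
a(S_k)-\mu_{i_l}-\sum_{j>l}\bigl(\mu_{i_j}-a(S_{j-1})\bigr).
\]
The terms of the sum are positive by (i). Projection onto $Z$ deletes or decreases them, and it does not decrease $a(S_k)$. Thus $g(Z)>0$, a contradiction. Hence $S_k\subseteq Z$.

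Finally, let $Y$ be the intersection of all $Z$ with $g(Z)\le0$. If $g(Y)>0$, the preceding argument gives $i_1\in Y$, which is impossible. So $Z_*=Y$.
\end{proof}

\subsection{Preliminary Bounds}

Let $N_i(I)$ be the number of packets generated by user $i$ in an interval $I$. Then
\begin{equation}\label{eq:count}
\Fb_i(w)\,\E N_i(I)\le C\Bigl(1+\E\int_Ie^{-\rho w}\ind(X_i>w)\,dt\Bigr).
\end{equation}
Indeed, the left side is the mean number of these packets that are longer than $w$. Each of them becomes backlogged with probability at least $c$, and all the backlogged ones but the last depart in $I$.

\begin{lemma}\label{lem:mobility}
For every interval $I$, set $S$ and $y\ge0$,
\begin{multline*}
\E\int_I\ind(X_j\le y\text{ for all }j\notin S)\,dt\\
\le Ce^{Cy}\Bigl(1+\E\int_I\ind(\rho\le a(S))\,dt\Bigr).
\end{multline*}
\end{lemma}

\begin{proof}
Start from a state counted on the left, and prescribe the following jumps. First, each empty user with $\lambda_j>\nu$ takes part in a collision, and all new packets are shorter than a fixed large constant. Then each backlogged user $j\notin S$ with $\lambda_j\le\nu$ succeeds. After these jumps, of which there are at most $2M$, we have $\rho\le a(S)$. With probability at least $ce^{-Cy}$ they occur within time $1/2$ and no other jump occurs within time $1$. Now cover the times counted on the left by successive disjoint unit intervals, each starting at such a time. All but the last are contained in $I$, and the claim follows.
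\end{proof}

Fix $\kappa>1$ so close to $1$ that, for every closed $A\ne\cM$,
\begin{equation}\label{eq:kappa}
\beta_A:=\kappa^{-M}\min_{j\notin A}\mu_j>a(A).
\end{equation}
This is possible by Lemma~\ref{lem:sets}(i). Put $\beta_{\cM}=\infty$. For an interval $I$ during which some user is always backlogged, define
\[
h(I)=\inf\Bigl\{w\ge0:\int_Ie^{-\rho w}dt\le1\Bigr\}.
\]
Roughly, $h(I)$ is the largest length that has a fair chance to depart in $I$. For closed $A\neq\cM$ and $i=\min A^c$, let $Y_A(I)$ be the maximum of $\kappa^{i-1/2}h(I)$ and of the numbers $\kappa^j\ell$, where $\ell$ runs over the lengths generated in $I$ by the users $j\notin A$.

Let $\|x\|_A=\max_{j\notin A}\kappa^jx_j$, and let $\tau_A$ be the first time at which all users of $A^c$ are empty. An \emph{$A$-excursion} begins with a jump from such a state in which a user of $A^c$ generates a packet. It ends when $A^c$ is empty again, possibly at the same jump. Its value of $Y_A$ includes the packets of the initial jump.

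The next lemma shows that the users outside a closed set are unlikely to keep up long packets, whatever the state of the users inside it.

\begin{lemma}\label{lem:clear}
Let $A\ne\cM$ be closed and $0<\beta<\beta_A$. There are $C$ and $\delta\in(0,\beta)$ such that, whenever $\|x\|_A<\infty$,
\begin{equation}\label{eq:clear}
\E_x e^{\beta Y_A((0,\tau_A])}\le Ce^{(\beta-\delta)\|x\|_A}.
\end{equation}
In particular $\tau_A<\infty$ a.s. Moreover, summing over the $A$-excursions that begin in an interval $I$,
\begin{equation}\label{eq:exc}
\E\sum e^{\beta Y_A}\le C\,\E\int_I\ind(A^c\text{ is empty})\,dt .
\end{equation}
\end{lemma}

By Markov's inequality, (\ref{eq:clear}) implies
\begin{equation}\label{eq:clear2}
\Pr_x[Y_A((0,\tau_A])>w]\le Ce^{-\delta w}\quad\text{if }\|x\|_A\le w .
\end{equation}

The last lemma goes in the opposite direction. As long as a set $H$ is backlogged, its long packets meet the interference of the whole closure of $H$.

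\begin{lemma}\label{lem:closure}
Let $H\ne\emptyset$ and $a=a(\cl(H))$, and suppose that all users of $H$ are initially backlogged. Let $\zeta$ be the time of the first departure from $H$, and put
\[
K_z(t)=\int_0^te^{-(\rho\vee a)z}du,\quad \sigma_z=\inf\{t:K_z(t)\ge1\}.
\]
Then, for all $z\ge0$,
\begin{equation}\label{eq:closure}
\E\int_0^{\zeta\wedge\sigma_z}e^{-\rho z}\ind(\rho<a)\,dt\le Ce^{-\delta z}.
\end{equation}
\end{lemma}

Lemmas~\ref{lem:clear} and \ref{lem:closure} are proved in Section~\ref{s:proofs}.

\section{Stability}\label{s:stability}

Proposition~\ref{prop:upper} shows that the users outside $Z$ are stable when $g(Z)<0$. Proposition~\ref{prop:lower} shows that only sets with $g(Z)\le0$ can be frozen in a stationary regime. Together they give Theorem~\ref{thm:main}.

A \emph{$Z$-cycle} starts in a state in which $Z^c$ is empty and lasts until the end of the first $Z$-excursion.

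\begin{proposition}\label{prop:upper}
If $Z\ne\cM$ and $g(Z)<0$, there is $\epsilon>0$ such that the duration $\xi$ of a $Z$-cycle satisfies
\[
\E\int_0^\xi\exp\Bigl(\epsilon\max_{j\notin Z}X_j(t)\Bigr)dt\le C,
\]
uniformly in the initial state of the users of $Z$.
\end{proposition}

\begin{proof}
First, we define two \emph{set functions}. The set $Z$ is closed. Choose $0<\epsilon<\min_i\mu_i$ with $g(Z)+(2M+1)\epsilon\le0$ and with $2\epsilon<\mu_i-a(S)$ for all closed $S$ and $i\notin S$. Decrease $\kappa$ so that also $(\mu_i-\epsilon)\kappa^M<\mu_i$ for all $i$. Put $\varphi(Z)=v(Z)=0$, and for closed $S\supsetneq Z$ put
\begin{align*}
\varphi(S)&=\epsilon+\max\sum_{j}\bigl(a(S_j)+2\epsilon-\mu_{i_j}\bigr),\\
v(S)&=\varphi(S)+a(S)+\epsilon .
\end{align*}
The maximum is over the chains from $S$, now including the empty one, so $\varphi(S)\ge\epsilon$. For closed $S\supseteq Z$ and $i\notin S$,
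\begin{equation}\label{eq:bellman}
\varphi(S\oplus i)\le v(S\oplus i)\le\varphi(S)+\mu_i-\epsilon .
\end{equation}
For $S\ne Z$ this follows by prefixing $i$ to a chain, and for $S=Z$ it follows from the choice of $\epsilon$. For $S\neq Z$ we also have
\[
v(S)=2\epsilon+\max\Bigl[a(S_k)-\sum_j\bigl(\mu_{i_j}-2\epsilon-a(S_{j-1})\bigr)\Bigr].
\]
The projection used in Lemma~\ref{lem:sets}(iii) therefore shows that $v$ is nondecreasing.

Next, we introduce \emph{virtual lengths} $V_i\ge\kappa^iX_i$, $i\notin Z$, for which all the sets
\[
S(u)=Z\cup\{i:V_i>u\},\qquad u\ge0,
\]
are closed. Initially $V=0$, and there are two update rules.
\begin{itemize}
\item When $i\notin Z$ generates a packet of length $\ell$, put $y=\kappa^i\ell$ and replace $S(u)$ by $S(u)\oplus i$ for all $u<y$. This changes $S(u)$ only for $V_i\le u<y$.
\item After each jump, take the largest value $w$ among the $V_i$ such that all users with $V_i\le w$ are empty, if there is one, and reset these $V_i$ to $0$.
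\end{itemize}
To each distinct positive value $w$ among the $V_i$ corresponds a \emph{layer}, with level $w$, set $Q=S(w-)$ and weight
\[
W=\exp\Bigl(v(Q)w+\int_w^\infty\varphi(S(u))\,du\Bigr).
\]
A layer ends when it is reset. In addition, at an update with $y>V_i$, all layers of level at most $y$ end, and all layers of level at most $y$ in the updated vector are declared new. During the life of a layer, its weight and the values $V_j\ge w$ do not change. Put
\[
\Phi=\exp\int_0^\infty\varphi(S(u))\,du\ \ge\ e^{\epsilon\max_iV_i}.
\]

Stop the cycle after $n$ jumps if it has not ended earlier. Let $\mathcal W$ be the expected total weight of the layers created, and let $\mathcal J=\E\int\Phi\,dt$. Both are finite. Indeed, $W$ and $\Phi$ are at most $\exp\int v(S(u))du$. This quantity does not grow at resets, and by (\ref{eq:bellman}) an update multiplies it by at most $e^{(\mu_i-\epsilon)y}$, which has a finite mean. An update multiplies $\Phi$ by at most the same factor. It suffices to bound $\mathcal J$ uniformly in $n$.

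We now \emph{bound $\mathcal W$ in terms of $\mathcal J$}. Consider an update with $y>V_i$, where $V_i$, $S(\cdot)$ and $\Phi$ denote the values before it. A new layer of level $w'\in(V_i,y]$ has the set $Q'=S(w'-)\oplus i$. For $V_i\le u<w'$,
\begin{equation}\label{eq:perlevel}
v(Q')\le v(S(u)\oplus i)\le\varphi(S(u))+\mu_i-\epsilon .
\end{equation}
Suppose that $V_i=0$. By (\ref{eq:perlevel}) on $[0,w')$ and (\ref{eq:bellman}) on $[w',y)$, each new layer has weight at most $e^{(\mu_i-\epsilon)y}\Phi$. Jumps occur at rate at most $\Lambda$ and contain at most two updates each. Hence these updates contribute at most $C\mathcal J$ to $\mathcal W$.

Suppose that $V_i>0$. A new layer of level at most $V_i$ replaces an old one with the same level and set. By (\ref{eq:bellman}), its weight is at most $e^{(\mu_i-\epsilon)(y-V_i)}$ times the old weight. A new layer of level $w'>V_i$ has $Q'\subseteq S(V_i-)$. By the monotonicity of $v$, (\ref{eq:perlevel}) and (\ref{eq:bellman}), its weight is at most the same factor times that of the old layer of level $V_i$. So the new weight is covered if we charge
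\[
Me^{(\mu_i-\epsilon)(y-V_i)}\,W
\]
to each old layer of level $w\le V_i$, where $W$ is the weight of that layer. A layer ends when it is charged.

Fix a layer of level $w$ and a user $i$ with $V_i\ge w$. The set $A=S(V_i)$ is closed, $i\notin A$, and $\|X\|_A\le V_i$. The layer has ended by the time $A^c$ is empty. By (\ref{eq:clear2}), the probability that $i$ generates a packet with $y>V_i$ during the life of the layer is at most $Ce^{-\delta V_i}$. A second packet in the jump that creates the layer obeys the same bound by (\ref{eq:tail}). Given that such a packet is generated, it is distributed as $L_i$ conditioned on $\kappa^iL_i>V_i$. By (\ref{eq:tail}) and the choice of $\kappa$,
\[
\E\bigl[e^{(\mu_i-\epsilon)(\kappa^iL_i-s)}\,\big|\,\kappa^iL_i>s\bigr]=e^{o(s)},\quad s\to\infty .
\]
Therefore there is $w_0$ such that a layer of level $w\ge w_0$ receives an expected charge of at most $W/2$. A layer of level below $w_0$ has $W\le C\Phi$, so the charges to all such layers have expectation at most $C\mathcal J$. Altogether $\mathcal W\le C\mathcal J+\mathcal W/2$, that is,
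\begin{equation}\label{eq:WJ}
\mathcal W\le C\mathcal J .
\end{equation}

Finally, we \emph{bound $\mathcal J$ in terms of $\mathcal W$}. Let $I$ be the life of a layer with set $Q$ and a large level $w$. Apply (\ref{eq:clear2}) with $A=S(w)$. From any moment of $I$, with probability at least $1/2$ the layer ends before $\int e^{-\rho w}dt$ grows by more than one. Hence $\E\int_Ie^{-\rho w}dt\le C$, and so $\E\int_I\ind(\rho\le a(Q))dt\le Ce^{a(Q)w}$.

For $\eta\in(0,1)$, call the layer \emph{isolated} at the times when every $V_j<w$ is at most $\eta w$. By Lemma~\ref{lem:mobility}, it is isolated for an expected time of at most $Ce^{(a(Q)+C\eta)w}$. At these times
\[
\Phi\le We^{-(a(Q)+\epsilon-C\eta)w}.
\]
The constants here do not depend on $\eta$. So we can fix $\eta$ such that the expected integral of $\Phi$ over these times is at most $Ce^{-\epsilon w/2}W$.

If $\max_iV_i>w_1\eta^{-M}$, then some layer of level at least $w_1$ is isolated. Otherwise $\Phi$ is bounded, and the cycle ends within one time unit with a probability bounded away from zero; both bounds depend on $w_1$. Thus, for large $w_1$,
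\[
\mathcal J\le C(w_1)+Ce^{-\epsilon w_1/2}\,\mathcal W ,
\]
where the second constant does not depend on $w_1$. Taking $w_1$ large and using (\ref{eq:WJ}) bounds $\mathcal J$ uniformly in $n$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $X$ has a stationary distribution under which the set of frozen users is exactly $Z$, then $g(Z)\le0$.
\end{proposition}

\begin{proof}
We may assume $Z\ne\cM$. Let $x^\circ$ be the state in which $Z$ is frozen and $Z^c$ is empty. It can be reached from every state with frozen set $Z$. So it has positive stationary mass, and by Kac's formula its mean return time is finite.

Take a chain $i_1,\dots,i_k$ from $Z$ and put $H_j=Z\cup\{i_1,\dots,i_j\}$, so that $\cl(H_j)=S_j$ for $j\ge1$. Let $z$ be large, and call a packet long if its length exceeds $z$. With probability at least $c\Fb_{i_1}(z)$, the first jump from $x^\circ$ leaves $i_1$ backlogged with a long packet.

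Suppose that all users of $H=H_j$ hold long packets, where $j<k$. Use the notation of Lemma~\ref{lem:closure}, and let $i=i_{j+1}$. By Lemma~\ref{lem:sets}(i), $\mu_i>a=a(S_j)$. We claim that, for $0<\epsilon<a$,
\begin{equation}\label{eq:step}
\Pr[i\text{ holds a long packet before }\zeta]\ge ce^{(a-\epsilon)z}\Fb_i(z).
\end{equation}
If $i$ initially holds a packet that is not long, its departure rate is at least that of each packet in $H$. So it departs before $\zeta$ with probability at least $1/M$, and we may assume that $i$ is empty.

Let $N=\lceil e^{(a-\epsilon)z}\rceil$. Let $\tau$ be the earliest of $\zeta$, the generation of a long packet by $i$, and the generation of the $N$th packet by $i$. An empty period of $i$ adds at most $e^{-az}/\lambda_i$ to $K_z$ on average. The life of a packet of length $\ell\le z$ adds at most $e^{-a(z-\ell)}/\nu$ on average, because
\begin{equation}\label{eq:shortlife}
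e^{-(\rho\vee a)z}\le e^{-a(z-\ell)}e^{-\rho\ell}.
\end{equation}
Since $\E e^{aL_i}<\infty$, we get $\E K_z(\tau)\le CNe^{-az}\to0$. By Lemma~\ref{lem:closure},
\[
\Pr[\zeta=\tau]\le\Pr[\sigma_z\le\tau]+M\nu\bigl(\E K_z(\tau)+Ce^{-\delta z}\bigr)\to0 .
\]
Let $p$ be the probability that $i$ generates a long packet at $\tau$. By Wald's identity,
\[
p=\Fb_i(z)\,\E N_i((0,\tau])\ge\Fb_i(z)N(1-p-o(1)).
\]
As $N\Fb_i(z)\to0$, it follows that $p\ge N\Fb_i(z)/2$ for large $z$. The long packet becomes backlogged with probability at least $1/2$, which proves (\ref{eq:step}).

Once all users of $H_k$ hold long packets, Lemma~\ref{lem:closure} gives, for a small constant $c<1$ and large $z$,
\[
\Pr[\zeta\le ce^{a(S_k)z}]\le M\nu(c+Ce^{-\delta z})\le1/2 .
\]
User $i_1$ is backlogged throughout these steps, so $x^\circ$ is not visited. By the strong Markov property, the mean return time is at least
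\[
\exp\Bigl(z\sum_{j=1}^k\bigl(a(S_j)-\mu_{i_j}\bigr)-k\epsilon z-o(z)\Bigr).
\]
Letting $z\to\infty$ and then $\epsilon\to0$ shows that the gain is not positive.
\end{proof}

\begin{theorem}\label{thm:main}
Consider $M\ge2$ users with arbitrary arrival rates $\lambda_i>0$ and a common backoff rate $\nu>0$, and assume (\ref{eq:tail}) and (\ref{eq:noties}). Let $Z_*$ be the smallest set with $g(Z_*)\le0$, where $g$ is given by (\ref{eq:g}). From any initial state with finite packets, the following hold almost surely.

(i) Every user in $Z_*$ has zero throughput.

(ii) If $g(Z_*)<0$, the throughput of every user outside $Z_*$ exists and is a positive constant that does not depend on the initial state.

In particular, all users have positive throughput if $g(\emptyset)<0$, and some user has zero throughput if $g(\emptyset)>0$.
\end{theorem}

\begin{remark}
For given $\lambda_i$ and $\nu$, the vectors $(\mu_1,\dots,\mu_M)$ that violate (\ref{eq:noties}) or have $g(Z_*)=0$ lie on finitely many hyperplanes. For all other vectors, the theorem decides the throughput of every user to be zero or positive.
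\end{remark}

\begin{remark}
By Lemma~\ref{lem:sets}(iii), $Z_*$ is found in at most $M$ stages. Start with $Y=\emptyset$. While $g(Y)>0$, replace $Y$ by the last set of a shortest chain from $Y$ with positive gain.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the Krylov--Bogolyubov argument. With ``empty'' as an isolated point and lengths in $[0,\infty]$, the state space is compact. The generator $\mathcal G$ of $X$ is bounded and preserves continuous functions. For continuous $f$, the martingale $f(X(t))-\int_0^t\mathcal Gf(X(u))du$ has bounded jumps occurring at a bounded rate, so it is $o(t)$ a.s. Apply this to a countable dense set of functions. It follows that, almost surely, every limit point $\pi$ of the normalized occupation measures of $X$ on $[0,t]$ is stationary.

The frozen set never changes, so conditioning $\pi$ on its value preserves stationarity. By Proposition~\ref{prop:lower} and Lemma~\ref{lem:sets}(iii), the frozen set contains $Z_*$, $\pi$-a.s. The rate $u_i(x)$ of successful transmissions of user $i$ is continuous in $x$, and it vanishes exactly when $i$ is frozen. The number of these transmissions up to time $t$ is $\int_0^tu_i(X(s))ds+o(t)$, which is $o(t)$ for $i\in Z_*$. Restoring the busy periods only lengthens time, so (i) follows.

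For (ii), let $Z=Z_*\ne\cM$. After the a.s. finite time $\tau_Z$, the process consists of successive $Z$-cycles. Let $\xi(w)$ be the part of the duration $\xi$ of a cycle in which $\max_{j\notin Z}X_j>w$. Conditionally on the past, Proposition~\ref{prop:upper} gives $\E\xi(w)\le Ce^{-\epsilon w}$. When $\max_{j\notin Z}X_j\le w$, the cycle ends within one time unit with probability at least $ce^{-C_1w}$, for a constant $C_1$. Hence
\[
\Pr[\xi>t]\le Ce^{-\epsilon w}/t+(1-ce^{-C_1w})^{\lfloor t/2\rfloor-1}.
\]
With $w=(\log t)/(2C_1)$, this shows that $\xi$ has a uniformly bounded conditional moment of some order greater than one. At most $(\Lambda+o(1))t$ cycles begin by time $t$. By the strong law for martingale differences, a.s. for all integers $w$,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\ind\Bigl(\max_{j\notin Z}X_j>w\Bigr)du\le C\Lambda e^{-\epsilon w}.
\]
Thus every limit point $\pi$ has frozen set exactly $Z$. There is only one such stationary distribution, because the single state $x^\circ$ can be reached from all states with frozen set $Z$. The occupation measures therefore converge to this $\pi$.

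It remains to restore the busy periods. A transmission of length $\ell$ by user $i$ lasts for the minimum of $\ell$ and an exponential time of rate $\sum_{j\ne i}r_j\ge\rho_0$. So busy time accrues at a bounded continuous mean rate $b(x)$, in pieces with bounded second moments. The real time corresponding to $t$ is then $(1+\pi(b)+o(1))t$. The throughput of $i\notin Z$ equals $\pi(u_i)/(1+\pi(b))>0$.
\end{proof}

\section{Explicit Conditions and Examples}\label{s:examples}

When the decay rates coincide, the users starve together, even if their arrival rates and packet distributions differ.

\begin{corollary}\label{cor:common}
Assume (\ref{eq:tail}) with $\mu_i=\mu$ for all $i$. Let $\lambda_1\le\dots\le\lambda_M$, and suppose that $\mu\ne(M-1)\nu-d_i$ for all $i$. Let $k$ be the number of users with $\mu>(M-1)\nu-d_i$. If $k=0$, all users have zero throughput. If $k\ge1$, all users have positive throughput when
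\begin{equation}\label{eq:common}
\mu>(M-1)\nu-\frac1k\sum_{l=1}^M\bigl((l\wedge k)-1\bigr)d_l ,
\end{equation}
and all have zero throughput under the reverse strict inequality.
\end{corollary}

\begin{proof}
Let $P=\{1,\dots,k\}$. A set that contains $P$ has closure $\cM$. A set $S$ that misses some $j\in P$ sustains no set containing $j$, and every set $T$ missing $j$ has $a(T)\le(M-1)\nu-d_j<\mu$. So $S$ is closed and $a(S)<\mu$. In particular, (\ref{eq:noties}) holds. If $k=0$, the only closed set is $\cM$, and $Z_*=\cM$.

Let $k\ge1$. A chain from $\emptyset$ has negative gain unless it ends at $\cM$, which happens when the last member of $P$ is added. In such a chain, suppose that $i$ is the last user not in $P$, that it produces the set $S$, and that $r\ge1$ members of $P$ follow it. Each of these has $d_j\ge d_i$, so $a(S)<\mu-(r-1)d_i$. Deleting $i$ changes the gain by $\mu-a(S)-(r-1)d_i>0$. Hence the best such chain uses only $P$, in the order $1,\dots,k$ of nonincreasing $d_j$. Its gain is $k$ times the right side of (\ref{eq:common}), minus $k\mu$. If this is negative, then $g(\emptyset)<0$. If it is positive, then $Z_*=\cM$ by Lemma~\ref{lem:sets}(iii). Theorem~\ref{thm:main} completes the proof.
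\end{proof}

\begin{example}[Identical users]
Let $m=\lambda\wedge\nu$ and $\mu\ne(M-2)\nu+m$. By Corollary~\ref{cor:common}, the throughput is positive or zero according as $\mu$ is above or below
\[
\max\Bigl\{(M-2)\nu+m,\ \tfrac12(M-1)(\nu+m)\Bigr\}.
\]
This contains both statements of \cite[Theorem III.1]{JT09}. For $M=2$ and $\mu>\nu/2$, the throughput is positive for small $\lambda$, as conjectured there. For $M\ge3$ and $(M-1)\nu/M<\mu\le(M-2)\nu$, it is zero for every $\lambda>0$, contrary to the conjecture.
\end{example}

\begin{example}[Two users]
Let $M=2$ and assume (\ref{eq:noties}). Here $a(\{1\})=m_2$, $a(\{2\})=m_1$ and $a(\cM)=\nu$. The condition $g(\emptyset)<0$ becomes
\begin{gather*}
\mu_1>m_2,\qquad \mu_1+(\mu_2-m_2)^+>\nu,\\
\mu_2>m_1,\qquad \mu_2+(\mu_1-m_1)^+>\nu .
\end{gather*}
Also $g(\cM\setminus\{i\})=\nu-\mu_i$. So if one of the four inequalities is strictly reversed, user $i$ has positive throughput when $\mu_i>\nu$ and zero throughput when $\mu_i<\nu$.
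\end{example}

\begin{example}[Three users]
Let $\nu=1$ and $\lambda_i=0.1$, so that $a(S)=0.2,\,1.1,\,2$ for $|S|=1,2,3$.

For the decay rates $(1,1,2.1)$ we find $g(\emptyset)=-0.1$, and all users have positive throughput. For $(1,1,1.9)$, the chain consisting of user $3$ alone has $S_1=\cM$ and gain $0.1$, so all users starve. The closure is responsible: if each step added only one user, every chain would have negative gain. Thus the collapse is triggered by the user with the lightest tail.

For $(1.6,1.6,0.1)$ we find $Z_*=\{3\}$ and $g(Z_*)=-0.1$. User $3$ starves, while users $1$ and $2$ have positive throughput although their decay rates are below $(M-1)\nu=2$.
\end{example}

\section{Concluding Remarks and Further Extensions}\label{s:conclusion}

For a common backoff rate and noncritical parameters, the set of starving users depends on the packet distributions only through their decay rates, and it is given by a finite optimization. Two cases are not covered. On the critical hyperplanes, finer properties of the tails may matter. With unequal backoff rates, a shorter packet need not have the smaller departure exponent, and the order of two packets can change with the state of the other users. Our proofs use this order throughout, and we do not know the stability region in that case.

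\section{Proofs of Lemmas~\ref{lem:clear} and \ref{lem:closure}}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
We begin with an estimate for the \emph{longest new packet}. Let $I=(s,t]$ be an interval during which some user is always backlogged. Let $L^*$ be the largest length generated by user $i$ in $I$, or $0$ if there is none. For $0<\alpha<\alpha'<\mu_i$,
\begin{equation}\label{eq:over}
\E e^{\alpha L^*}\le C\,\E e^{\alpha'h(I)}.
\end{equation}
To see this, put $s_{-1}=s$. For $n\ge0$, let $s_n$ be the time at which $\int_s^{\cdot}e^{-\rho n}du$ reaches $1$, or $t$ if that is earlier. The interval $(s_{n-1},s_n]$ is empty unless $h(I)\ge n-1$. By (\ref{eq:count}), the conditional mean number of packets generated by $i$ in it is at most $C/\Fb_i(n)$. So, for integer $y$,
\[
\Pr[L^*>y]\le\Pr[h(I)>y]+C\sum_{n=0}^y\Pr[h(I)\ge n-1]\frac{\Fb_i(y)}{\Fb_i(n)}.
\]
By Markov's inequality and (\ref{eq:tail}), the right side is at most $e^{-\alpha'y+o(y)}\E e^{\alpha'h(I)}$. This proves (\ref{eq:over}).

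For each $A$, (\ref{eq:exc}) follows from (\ref{eq:clear}). Indeed, excursions begin at rate at most $\Lambda$ with at most two independent packets, and $\E e^{\beta\kappa^jL_j}<\infty$ for $j\notin A$.

We prove (\ref{eq:clear}) by induction on $|A^c|$. Let $i=\min A^c$. The set $A'=A\cup\{i\}$ is closed by Lemma~\ref{lem:sets}(i). In the base case $A'=\cM$, all terms below that involve $A'$-excursions are absent.

Divide $(0,\tau_A]$ into \emph{rounds}. Round $0$ is $(0,\tau_{A'}]$. If $i$ is empty at the end of a round, then $\tau_A$ has been reached. Otherwise $i$ holds a packet of some length $\ell$, and a new round starts. It consists of the remaining life $I_0$ of this packet, followed by the remainder $I_1$ of the $A'$-excursion, if any, that is in progress when the packet departs.

Consider one such round. The integral $\int_{I_0}e^{-\rho\ell}dt$ is exponential with rate $\nu$, and
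\[
h(I_0)\le\ell+\rho_0^{-1}\log^+\int_{I_0}e^{-\rho\ell}dt .
\]
Consequently
\begin{equation}\label{eq:r1}
\E e^{\beta\kappa^{i-1/2}h(I_0)}\le Ce^{\beta\kappa^{i-1/2}\ell}.
\end{equation}
By Lemma~\ref{lem:mobility} with $y=0$, the expected time in $I_0$ during which the complement of $A'$ is empty is at most $Ce^{a(A')\ell}$. Let $Y'$ be the largest value of $Y_{A'}$ among the $A'$-excursions that begin in $I_0$, or $0$ if there is none. By (\ref{eq:kappa}) we can choose $\beta'$ with $\beta\vee a(A')<\beta'<\beta_{A'}$. Then (\ref{eq:exc}) for $A'$ and Jensen's inequality give
\begin{equation}\label{eq:r2}
\E e^{\beta Y'}\le\bigl(\E e^{\beta'Y'}\bigr)^{\beta/\beta'}\le Ce^{\beta\ell\,a(A')/\beta'}.
\end{equation}
User $i$ generates packets only in $I_1$, and $\kappa^{i+1/2}h(I_1)\le Y'$. Apply (\ref{eq:over}) to $I_1$ with $\alpha=\beta\kappa^i$ and $\alpha<\alpha'<\mu_i\wedge\beta\kappa^{i+1/2}$. This yields
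\begin{equation}\label{eq:r3}
\E e^{\beta\kappa^iL^*}\le C\,\E e^{\beta Y'}.
\end{equation}
Note also that $h(I_0\cup I_1)\le(h(I_0)\vee h(I_1))+\rho_0^{-1}\log2$. By (\ref{eq:r1})--(\ref{eq:r3}), for all small $\delta>0$ the value $Y$ of $Y_A$ on the round satisfies
\begin{equation}\label{eq:round}
\E e^{\beta Y}\le Cf(\ell),\qquad f(\ell):=e^{(\beta-\delta)\kappa^i\ell}.
\end{equation}

If another round follows, its packet length $\ell'$ has $\kappa^i\ell'\le Y$. By Jensen's inequality, $\E[f(\ell');\text{a round follows}]\le Cf(\ell)^{1-\delta/\beta}$, which is at most $f(\ell)/2$ for large $\ell$. For $\ell$ in a bounded range, the round is the last one with probability at least $c$, since the packet may depart at the first jump. Hence there are constants $B$ and $q<1$ with
\[
\E[f(\ell')+B;\ \text{a round follows}]\le q\,(f(\ell)+B).
\]

Write $Y_n$ and $h_n$ for the values of $Y_A$ and $h$ on round $n$. The induction hypothesis and the argument for (\ref{eq:r3}) give $\E e^{\beta Y_0}\le Ce^{(\beta-\delta)\|x\|_A}$ for small $\delta$. The packet that starts round $1$ has $\kappa^i\ell\le\|x\|_A\vee Y_0$. Together with (\ref{eq:round}), these bounds yield
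\[
\E[e^{\beta Y_n};\text{ round $n$ occurs}]\le Cq^ne^{(\beta-\delta)\|x\|_A}.
\]
Since $\sum_{n\ge0}(n+2)^{-2}<1$, we have
\[
h((0,\tau_A])\le\max_n\bigl(h_n+2\rho_0^{-1}\log(n+2)\bigr).
\]
Therefore $e^{\beta Y_A((0,\tau_A])}\le\sum_n(n+2)^Ce^{\beta Y_n}$, where the sum is over the rounds that occur. Taking expectations proves (\ref{eq:clear}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Let $T=\cl(H)$. If $T=H$, then $\rho\ge a$ before $\zeta$ and there is nothing to prove. We use downward induction on $H$, so the lemma is assumed for all strictly larger sets.

\emph{Step 1: reduction to a count.} Fix a nonempty $R\subseteq T\setminus H$ and define
\[
n(z)=\sup\E\int_0^{\zeta\wedge\sigma_z}\ind(R\text{ is empty})\,dt,
\]
where the supremum is over the initial states with $H$ backlogged. Put
\[
b=\Bigl(a-\sum_{j\in R}(a-\mu_j)\Bigr)^+ .
\]
Each $j\in R$ has $a-\mu_j>d_j$, and $a(T\setminus R)\ge\rho_0>0$. Hence $b<a(T\setminus R)$. We will show that
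\begin{equation}\label{eq:nz}
n(z)\le e^{bz+o(z)}.
\end{equation}
This suffices. If $\rho<a$ before $\zeta$, then the empty users of $T$ form such a set $R$, and $\rho\ge a(T\setminus R)$. Summing $n(z)e^{-a(T\setminus R)z}$ over $R$ gives (\ref{eq:closure}).

Let $y$ be large, $y_-=(1-\gamma)y$ and $y_+=(1+\eta)y$, where the small constants $0<\eta<\gamma$ are chosen below. Let $t_1$ be the first time at which $R$ is empty. Let $t_{k+1}$ be the first such time $t$ with $K_y(t)\ge K_y(t_k)+1$. Let $J$ be the number of $t_k<\zeta\wedge\sigma_{y_+}$. Then $J\le1+e^{\Lambda\eta y}$, and by the strong Markov property $n(y_+)\le n(y)\sup\E J$. Since $n$ is locally bounded, (\ref{eq:nz}) follows by iteration once we prove
\begin{equation}\label{eq:J}
\sup\E J\le e^{b\eta y+o(y)}.
\end{equation}

\emph{Step 2: phases.} Divide $(0,\zeta\wedge\sigma_{y_+}]$ into phases. At the start of a phase, put
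\begin{gather*}
F=\{j:\kappa^jX_j>y_-\},\quad T'=\cl(H\cup F),\\
a'=a(T')\ge a,\quad G=\{j\in T'\setminus H:\theta_j\ge a'\}.
\end{gather*}
Then $G\subseteq F$. Also $H\cup G$ sustains $T'$, so $\cl(H\cup G)=T'$. The phase ends at the first departure from $G$, or at $\zeta\wedge\sigma_{y_+}$ if that is earlier.

Fix a phase $I$ and condition on the past at its start. Call a packet long if its length exceeds $y_-$. With $D=e^{2\Lambda\gamma y}$,
\begin{equation}\label{eq:D}
\int_Ie^{-(\rho\vee a)y_+}dt\le1,\qquad\int_Ie^{-(\rho\vee a)y_-}dt\le D .
\end{equation}

\emph{Step 3: three error terms.} The first accounts for the times with $\rho<a'$. For $j\in R$, let
\[
B_j=\int_Ie^{-\rho y_-}\ind(\rho<a',\,X_j>y_-)\,dt,
\]
and let $n_j$ be the mean number of long packets held by $j$ in $I$. During the life of each of them in $I$, the set $H\cup G\cup\{j\}$ is backlogged. This set is strictly larger than $H$ and has closure $T'$. Cut each life into pieces on which $\int e^{-(\rho\vee a')y_-}dt$ grows by one, the last piece being incomplete. Applying the induction hypothesis to every piece and using (\ref{eq:D}), we get
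\[
\E B_j\le Ce^{-\delta y_-}(n_j+D).
\]
Counting departures gives $n_j\le1+\nu(\E B_j+D)$. Both quantities are finite, since $I$ has bounded length. So, for large $y$,
\begin{equation}\label{eq:B}
n_j\le CD,\qquad\E B_j\le CDe^{-\delta y_-}.
\end{equation}

The second term accounts for the times with $\rho>a'$. Choose $\beta\in(a',\beta_{T'})$ such that none of the finitely many values of $\rho$ lies in $(a',\beta)$. Put
\[
\Sigma=e^{-\beta y_-}\Bigl(\int_I\ind(\cM\setminus T'\text{ is empty})\,dt+\sum e^{\beta Y_{T'}}\Bigr).
\]
The sum is over the $T'$-excursions that begin in $I$ and the initial interval until $\cM\setminus T'$ is empty. It is absent if $T'=\cM$, and otherwise $\|X\|_{T'}\le y_-$ at the start of $I$. By Lemma~\ref{lem:mobility} and (\ref{eq:D}), the integral has mean at most $Ce^{a'y_+}$. Lemma~\ref{lem:clear} now gives
\begin{equation}\label{eq:Sigma}
\E\Sigma\le Ce^{a'y_+-\beta y_-}+Ce^{-\delta y_-}.
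\end{equation}
On $\{\Sigma<1\}$, every value $Y$ of $Y_{T'}$ in the sum is below $y_-$. On the corresponding interval $\int e^{-\rho Y}dt\le1$, and $e^{-\rho y_-}\le e^{\beta(Y-y_-)}e^{-\rho Y}$ when $\rho>a'$. Hence
\begin{equation}\label{eq:high}
\int_Ie^{-\rho y_-}\ind(\rho>a')\,dt\le\Sigma\quad\text{on }\{\Sigma<1\}.
\end{equation}
Fix $\gamma$ so small that the bounds on $\E B_j$ and $\E\Sigma$, as well as $De^{-\rho_0y_-}$, decay exponentially in $y$, uniformly in $\eta<\gamma$ and in the finitely many choices of $T'$ and $G$.

The third term accounts for short packets. Let $t_*$ be the first time in the phase at which $R$ is empty, or the end of the phase if there is none. Let $I_*$ be the part of $I$ after $t_*$, and for $j\in R$ put
\[
\Gamma_j=\int_{I_*}e^{-(\rho\vee a)y}\ind(X_j\le y_-)\,dt .
\]
By (\ref{eq:count}) with $w=y_+$, (\ref{eq:D}) and (\ref{eq:B}), we have $\E N_j(I)\le C/\Fb_j(y_+)$. As in (\ref{eq:shortlife}), an empty period contributes at most $Ce^{-ay}$ to $\Gamma_j$ on average, and a packet of length $\ell\le y_-$ at most $Ce^{-a(y-\ell)}$. Since $\mu_j<a$,
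\begin{align*}
\E\Gamma_j&\le\frac{Ce^{-ay}\bigl(1+\E[e^{aL_j};L_j\le y_-]\bigr)}{\Fb_j(y_+)}\\
&\le\exp\bigl((\mu_j\eta-(a-\mu_j)\gamma+o(1))y\bigr).
\end{align*}

Call the phase \emph{good} if
\[
\Sigma+\sum_{j\in R}(B_j+\Gamma_j)<1
\]
and no long packet of a user in $R$ departs in $I$ either at its first attempt or at a time with $\rho\ne a'$. Departures of the first kind have probability at most $CDe^{-\rho_0y_-}$. By (\ref{eq:high}), those of the second kind have integrated rate at most $M\nu\Theta$ on $\{\Theta<1\}$, where $\Theta=\Sigma+\sum_jB_j$. Their probability is thus at most $\Pr[\Theta>s]+M\nu s$ for any $s<1$. Taking $s=(\E\Theta)^{1/2}$ and using Markov's inequality, we obtain
\begin{equation}\label{eq:bad}
\Pr[\text{the phase is not good}]\le Ce^{-\delta_1y},
\end{equation}
with one $\delta_1>0$ for all sufficiently small $\eta$. Fix such an $\eta$ with $\Lambda\eta<\delta_1$.

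Suppose that a good phase ends with a departure of $j\in G$. Since $\Sigma<1$, every user $l\notin T'$ still has $\kappa^lX_l\le y_-$. By Lemma~\ref{lem:sets}(ii), the closed set of the next phase is contained in $T'\setminus\{j\}$. So there are at most $M$ phases, unless one of the first $M$ is not good. By (\ref{eq:bad}) and the bound $J\le1+e^{\Lambda\eta y}$, the latter event contributes $O(1)$ to $\E J$. It remains to count the times $t_k$ in one good phase.

\emph{Step 4: independent renewal processes.} On $I_*$ we use the clock
\[
s(t)=e^{-a'y}\int_{t_*}^t\ind(\rho=a')\,du\ \le\ e^{a'\eta y},
\]
where the bound comes from (\ref{eq:D}). Attach an independent unit exponential variable $\omega$ to each long packet generated by $j\in R$ after $t_*$. We may construct the process so that such a packet, of length $\ell$, departs at a time with $\rho=a'$ when the integral of $\nu e^{-a'\ell}\ind(\rho=a')$ over its life reaches $\omega$. Its other departures are driven by separate clocks. In a good phase, its life on the clock $s$, if completed, is
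\[
\chi=\nu^{-1}\omega\,e^{a'(\ell-y)}.
\]
For each $j$, these variables are i.i.d., with $\ell$ distributed as $L_j$ given $L_j>y_-$. The sequences of different users are independent. Let $\mathcal R_j$ be the set of their partial sums, including $0$.

In a good phase, the times in $I_*$ with $\rho\ne a'$ add less than one to $K_y$. So at most three of the $t_k$ have $s(t_k)\in[n,n+1)$, for any integer $n\ge0$. If $j$ is empty at time $t$, then $s(t)$ exceeds a point of $\mathcal R_j$ by at most $\Gamma_j<1$. Hence the mean number of the $t_k$ in the phase, on the event that it is good, is at most
\begin{equation}\label{eq:sum}
3\sum_{0\le n\le e^{a'\eta y}}\ \prod_{j\in R}p_j(n),
\end{equation}
where $p_j(n)=\Pr[\mathcal R_j\cap[n-1,n+1]\ne\emptyset]$.

Fix $j$, and put $U(s)=\E|\mathcal R_j\cap[0,s]|$ and $\psi(s)=\E[\chi\wedge s]$. Wald's identity for the truncated increments gives the standard bounds $s/\psi(s)\le U(s)\le2s/\psi(s)$; see \cite{Eri73}. The law of $\chi$ is a mixture of exponential laws, so it has a decreasing failure rate. Brown \cite{Bro80} proved that the renewal function of any distribution with a decreasing failure rate is concave. Therefore, for $n\ge2$,
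\[
p_j(n)U(1)\le U(n+2)-U(n-1)\le\frac{3U(n-1)}{n-1},
\]
and so $p_j(n)\le6\psi(1)/\psi(n-1)$. Since $a'>\mu_j$,
\begin{align*}
\Fb_j(y_-)\psi(1)&\le C\,\E\bigl[1\wedge e^{a'(L_j-y)}\bigr]\le e^{-\mu_jy+o(y)},\\
\Fb_j(y_-)\psi(s)&\ge e^{-\nu}s\,\Fb_j\bigl(y+(\log s)/a'\bigr),\quad s\ge1 .
\end{align*}
It follows that $p_j(n)\le e^{o(y)}n^{\mu_j/a'-1}$, uniformly for $2\le n\le e^{a'\eta y}$. Thus (\ref{eq:sum}) is at most
\[
\exp\Bigl(\Bigl(a'-\sum_{j\in R}(a'-\mu_j)\Bigr)^+\eta y+o(y)\Bigr).
\]
Because $a'\ge a$ and $R\ne\emptyset$, the positive part is at most $b$. This proves (\ref{eq:J}) and the lemma.
\end{proof}

\end{document}
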